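# Fair Constrained Multi-matchings at Every Risk Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** A market designer who allocates items of uncertain value usually fixes one risk level and optimizes for it. Recipients with a different attitude to risk may find the outcome very unfair. We determine how fair a single allocation can be at all risk levels together, when values are independent and lie in $[0,1]$. For any number of agents with quota $k$, every fractional multi-matching can be rounded so that each agent's entire utility distribution is controlled up to $O(\log k)$ items. If tails of probability below $\alpha$ are ignored, the error is also $O(\log\log\log(1/\alpha))$. Both bounds are optimal, even for two identical agents. We then give polynomial-time algorithms for utilitarian and egalitarian welfare under stochastic dominance constraints on arbitrarily many groups. The utilitarian algorithm loses only $2+\varepsilon$ items of conditional value at risk, at any level. In contrast, egalitarian welfare at one fixed level is NP-hard to approximate within $o(\sqrt k)$ items.

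## 1 Introduction

Reviewers are assigned before their reviews are written, and aid is distributed before its effect is known. What a recipient gets from such an allocation is a probability distribution over utilities. Lobo, Payan, Cousins and Zick [1] study this setting for multi-matchings, in which both agents and items have quotas. They optimize utilitarian and group egalitarian welfare, either against an uncertainty set or through the conditional value at risk (CVaR) at a level chosen by the designer.

That choice of level decides what counts as fair. One subject area may care about its typical outcome, while another cares about a rare failure, and the designer seldom knows which. We ask whether the choice can be avoided. Is there one integral allocation that is fair at every risk level, and can it be combined with high welfare?

For known additive values, rounding a fractional allocation costs each agent at most one item [2, 3, 4]. A distribution has infinitely many parameters, and its quantiles are not additive over items. It is therefore unclear that anything similar should hold under uncertainty.

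### 1.1 Our Contributions

Our main result is that fairness at all levels between $\alpha$ and $1-\alpha$ costs
$$\Theta\big(\min\{\log k,\ \log\log\log(1/\alpha)\}\big)$$
items, for bundles of size $k$ (Theorems 4.1–4.3). This holds for rounding and for proportionality with any number of agents. It holds for envy-freeness with any number of agents of boundedly many types. At $\alpha=0$ the guarantee is first-order stochastic dominance, so it covers every increasing utility function at once. Quotas are met exactly when individual agents are protected. When groups are protected, an item quota may be missed by one, which is unavoidable.

We use this rounding to optimize welfare while guaranteeing every group a benchmark distribution (Theorems 5.1 and 5.2). The algorithms solve linear programs and draw no samples. Table 1 lists the results.

**Table 1.** Additive errors, measured in items.

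| Goal | Risk levels | Error | Result |
|---|---|---|---|
| Rounding and fairness | all | $\Theta(\log k)$ | Thms. 4.1–4.3 |
| Rounding and fairness | $(\alpha,1-\alpha)$ | $\Theta(\min\{\log k,\log\log\log\frac1\alpha\})$ | Thms. 4.1–4.3 |
| Utilitarian CVaR with group benchmarks | any one in the objective, all in the constraints | $2+\varepsilon$ in the objective, $O(\log k)$ per group | Thm. 5.1 |
| Egalitarian surplus over benchmarks | all | $O(\log k)$ per group | Thm. 5.2 |
| Egalitarian CVaR | one, fixed | $\Omega(\sqrt k)$ unless P = NP | Prop. 5.3 |

### 1.2 Related work

For non-Gaussian valuations, Lobo et al. [1] replace CVaR by a sample average. Their sample bound grows as $1/\alpha^2$, and integral allocations then require an integer program. Nikolova [5] approximates mean–variance objectives, and Li and Deshpande [6] approximate expected utility. Both treat one random sum and one given attitude to risk. Optimization under dominance constraints is due to Dentcheva and Ruszczyński [7]; its standard formulations list all scenarios [8]. Fair division under risk is studied in [9, 10], with an emphasis on ex-ante versus ex-post fairness.

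The closest rounding results concern known values. Besides [2, 3, 4], Cembrano, Moraga and Verdugo [11] protect groups at the price of small capacity violations. A recent paper [12] obtains logarithmic loss per group under hard upper bounds. Our rounding uses the halving scheme of Bohus [13] for permutation discrepancy, with constraint counting in the style of [11]. Our lower bound uses the three permutations of Newman, Neiman and Nikolov [14].

We also need to pass from moment generating functions to quantiles. A strict ordering of these functions implies dominance for sufficiently large convolution powers [15, 16]. Nonasymptotic estimates are given for binomial laws by Zubkov and Serov [17], and for general bounded sums in a restricted range in [18, 19]. We prove the form we need, which includes CVaR, in Appendix B.1. That proof borrows differentiation along an exponential family from [17]. It also uses two classical tools, Stein's equation and reduction to two-point laws.

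## 2 Fair Resource Allocation under Unknown Risk Attitudes

### 2.1 Constrained Multi-matchings

There are $n$ agents, $m$ items and a set $E$ of eligible agent–item pairs. Each agent and each item has integer lower and upper quotas on its load. An *allocation* is a vector $a\in\{0,1\}^E$ that meets the quotas. A *fractional allocation* is a vector $x\in[0,1]^E$ that meets them.

The agents are partitioned into groups. Group $G$ owns the pairs $E_G$ of its agents, and $k_G\ge1$ is the sum of their upper quotas. The valuations $\tilde v_e\in[0,1]$ are independent. We write
$$S_G(a)=\sum_{e\in E_G}a_e\tilde v_e,\qquad \mathrm{USW}(a)=\sum_G S_G(a).$$
The group utility of [1] is $S_G/|G|$. We call an additive error of $D$ in $S_G$ an error of $D$ items.

A vector $a\in\{0,1\}^E$ is *admissible* if it meets all agent quotas and misses no item quota by more than one. **If every group is a single agent, admissible means that all quotas are met exactly.**

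The relaxation is necessary for larger groups. Take a long even cycle with all quotas equal to one, and split the agents into two halves. Let each half value only one of the two perfect matchings, a different one for each. The average of the matchings gives both groups half of their maximum, but either matching leaves one group with nothing.

In statements about running time, distributions are given as finite lists of rational values and probabilities.

### 2.2 Comparing Allocations at Many Risk Levels

For $u\in(0,1)$, let
$$\mathrm{VaR}_u[S]=\inf\{t:\Pr[S\le t]\ge u\},\qquad \mathrm{CVaR}_u[S]=\frac1u\int_0^u\mathrm{VaR}_w[S]\,dw .$$
We write $S\succeq_{\rm FSD}Y$ if $S$ has at least the VaR of $Y$ at every level, and $S\succeq_{\rm SSD}Y$ if the same holds for CVaR. These are first- and second-order stochastic dominance. They are equivalent to $\mathbb E\,h(S)\ge\mathbb E\,h(Y)$ for all increasing $h$, and for all increasing concave $h$, respectively [20].

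For $\alpha\in[0,\frac12)$, we write $S\succeq_\alpha Y$ if the VaR inequality holds for all $u\in(\alpha,1-\alpha)$ and the CVaR inequality holds for all $u\in(\alpha,1)$. Thus $\succeq_0$ is first-order dominance. Our bounds use
$$L(k,\alpha)=1+\ln\min\{k,\ \ln\ln(e^e/\alpha)\},\qquad \Theta_\alpha=1+\ln(1/\alpha),$$
with $L(k,0)=1+\ln k$ and $\Theta_0=\infty$.

**Example 2.1 (Why One Risk Level Is Not Enough).** One agent receives $k$ items whose values are fair coins. Another receives $k$ riskless items, whose total value equals the first agent's $\mathrm{CVaR}_{0.01}$. The two are treated equally at level $0.01$. They differ by order $\sqrt k$ items at every other fixed level, and by order $k$ items as the level tends to zero. Splitting each kind of item evenly repairs this example, but is not an option when all items have different distributions.

## 3 Robust Welfare as a Proxy for Risk

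The *profile* of a bounded random variable $S$ is
$$f_S(\theta)=K_S(\theta)/\theta,\qquad K_S(\theta)=\ln\mathbb E\,e^{\theta S},\qquad f_S(0)=\mathbb E S .$$
Profiles add over independent summands. We abbreviate $f_{\tilde v_e}$ and $K_{\tilde v_e}$ to $f_e$ and $K_e$. For fractional $x$ we put $f_{G,x}=\sum_{e\in E_G}x_ef_e$. For integral $a$, the function $f_{G,a}$ is the profile of $S_G(a)$.

The derivatives $K_e'\in[0,1]$ and $K_e''\in[0,\frac14]$ are the mean and variance of a tilted law. Hence
$$0\le f_e\le1,\qquad \theta f_e'=K_e'-f_e,\qquad f_e'(\theta)=\theta^{-2}\int_0^\theta wK_e''(w)\,dw\in[0,\tfrac18].\tag{1}$$

For a bounded, continuous, nondecreasing function $f$, define its *robust value*
$$R[f](z)=\begin{cases}\sup_{\theta<0}\ \big(f(\theta)+z^2/(2\theta)\big),& z\le0,\\ \inf_{\theta>0}\ \big(f(\theta)+z^2/(2\theta)\big),& z\ge0.\end{cases}$$
It is continuous in $z$, with $R[f](0)=f(0)$.

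This is the Bernstein approximation of Nemirovski and Shapiro [21], with a free radius. By convex duality, $R[f_{G,a}](-r)$ is the worst value of the group's bundle over the uncertainty set $\{v:\sum_eI_e(v_e)\le r^2/2\}$, where $I_e$ is the convex conjugate of $K_e$. We use this only as an interpretation.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Put $z_u=\Phi^{-1}(u)$ and $r_u=\phi(z_u)/u$. For Gaussian valuations, the uncertainty set is an ellipsoid and radius $r_u$ gives exactly $\mathrm{CVaR}_u$, as in [1]. The same radius works for all bounded valuations, up to one item.

**Proposition 3.1 (Robust Approximation of CVaR and VaR).** *If $S$ is a finite sum of independent $[0,1]$-valued variables, then for every $u\in(0,1)$,*
$$\big|\mathrm{CVaR}_u[S]-R[f_S](-r_u)\big|\le1,\qquad \big|\mathrm{VaR}_u[S]-R[f_S](z_u)\big|\le1 .$$

It follows that dominance is a linear condition on the allocation, up to three items.

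**Corollary 3.2 (Dominance from Profiles).** *Let $S$ and $Y$ be two such sums, and let $D\in\mathbb R$.*

1. *If $f_S+D\ge f_Y$ on $[-\Theta_\alpha,0]$, then $\mathrm{CVaR}_u[S]+D+3\ge\mathrm{CVaR}_u[Y]$ for all $u\in(\alpha,1)$. If the inequality holds on $[-\Theta_\alpha,\Theta_\alpha]$, then $S+D+3\succeq_\alpha Y$.*
2. *If $S+D\succeq_{\rm SSD}Y$, then $f_S+D\ge f_Y$ on $(-\infty,0]$. If $S+D\succeq_{\rm FSD}Y$, then this holds on $\mathbb R$.*

## 4 Fair Allocation at Every Risk Level

### 4.1 Rounding Utility Distributions

Corollary 3.2 leaves a continuum of linear constraints for each group. Our main theorem preserves all of them, with an error that does not depend on the number of groups.

**Theorem 4.1 (Rounding at Every Risk Level).** *Let $x$ be a fractional allocation and let $\alpha\in[0,\frac12)$. There is a lottery over admissible vectors, with mean $x$, whose every outcome $a$ satisfies*
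$$|f_{G,a}(\theta)-f_{G,x}(\theta)|\le D_G=O\big(L(k_G,\alpha)\big)\qquad\text{for all }G\text{ and }|\theta|\le\Theta_\alpha.\tag{2}$$
*Consequently,*
$$\begin{aligned}\big|\mathrm{CVaR}_u[S_G(a)]-R[f_{G,x}](-r_u)\big|&\le D_G+2&&\text{for }u\in(\alpha,1),\\ \big|\mathrm{VaR}_u[S_G(a)]-R[f_{G,x}](z_u)\big|&\le D_G+2&&\text{for }u\in(\alpha,1-\alpha).\end{aligned}$$
*The lottery can be sampled in polynomial time. Given a linear objective, an outcome that is at least as good as $x$ can be found in deterministic polynomial time. If $\ell$ different valuation models are given, the conclusions hold for all of them together with $D_G=O(\ell\,L(k_G,\alpha))$.*

The logarithmic bound uses only that profiles are monotone. The triple logarithm comes from the identity $\theta f_e'=K_e'-f_e$. It shows that, as a function of $\ln|\theta|$, a profile has a derivative of bounded variation. Levels above $\alpha$ involve only about $\ln\ln(1/\alpha)$ scales of $|\theta|\ge1$, and the rounding pays the logarithm of that number.

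### 4.2 Proportionality and Envy-Freeness

Suppose that $m$ items must be divided among $n$ agents. Two agents have the same *type* if they assign the same distribution to each item.

**Theorem 4.2 (Fairness at Every Risk Level).** *Let $k=\lceil m/n\rceil$ and $\alpha\in[0,\frac12)$. Each of the following can be achieved in polynomial time, with bundle sizes that differ by at most one.*

1. ***Proportionality**, with $D=O(L(k,\alpha))$. For every agent, let $S^{(1)},\dots,S^{(n)}$ be independent copies of her value for her bundle, and let $T$ be her value for all items. Then $\sum_{j=1}^n(S^{(j)}+D)\succeq_\alpha T$.*
2. ***Envy-freeness**, with $D=O(\ell\,L(k,\alpha))$ when there are $\ell$ types. If $S$ is an agent's value for her bundle and $S'$ is her value for any other bundle, then $S+D\succeq_\alpha S'$.*

For known values, one item suffices in both parts. Under uncertainty no constant suffices, and the rate above is the right one.

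**Theorem 4.3 (Matching Lower Bound).** *There are constants $c,c'>0$ with the following property. For all $m$ and $\alpha\in[0,\frac12)$, there are $m$ items with independent values in $\{0,\frac13,\frac23,1\}$, common to two agents, for which every partition requires*
$$D\ge c\,L(m,\alpha)-c'$$
*in each part of Theorem 4.2. This holds even if only CVaR is compared. The same lower bound applies to (2) with $x\equiv\frac12$.*

## 5 Welfare Optimization under Dominance Constraints

Each group now has a benchmark $Y_G$, given as a list of independent $[0,1]$-valued summands. For example, $Y_G$ may be what the group would get from its own reviewer pool. In this section $\succeq$ is either $\succeq_{\rm FSD}$ or $\succeq_{\rm SSD}$, and the number of groups is part of the input.

### 5.1 CVaR Allocation for Utilitarian Welfare

**Theorem 5.1 (Fair CVaR of USW).** *Let $u\in(0,1)$ and $\varepsilon\in(0,1)$. Suppose some allocation satisfies $S_G\succeq Y_G$ for all $G$, and let $\mathrm{OPT}$ be the largest $\mathrm{CVaR}_u[\mathrm{USW}]$ among such allocations. In time polynomial in the input length and $1/\varepsilon$, a deterministic algorithm finds an admissible $a$ with*
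$$\mathrm{CVaR}_u[\mathrm{USW}(a)]\ge\mathrm{OPT}-2-\varepsilon,\qquad S_G(a)+O(1+\ln k_G)\succeq Y_G\quad\text{for all }G.$$
*Without benchmarks, all quotas are met exactly, and the algorithm solves $O(1+r_u\sqrt{|E|}/\varepsilon)$ maximum-weight allocation problems.*

The last statement solves the integral utilitarian CVaR problem of [1] up to $2+\varepsilon$ items, for independent bounded valuations. Since $r_u\le\sqrt{2\ln(1/u)}$, the level may be exponentially small.

### 5.2 Allocation for Group Egalitarian Welfare

Let $t^*$ be the largest per-capita surplus that can be promised to every group at every level:
$$t^*=\max\{t:\ \text{some allocation has }S_G\succeq Y_G+t|G|\text{ for all }G\}.$$

**Theorem 5.2 (Egalitarian Surplus at Every Risk Level).** *If an allocation exists, a deterministic polynomial-time algorithm finds an admissible $a$ with $S_G(a)+O(1+\ln k_G)\succeq Y_G+t^*|G|$ for all $G$.*

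The totals $S_G(a)$ are independent. First-order guarantees for the groups therefore pass to every monotone welfare function, with the benchmarks taken independent. In particular, they pass to the CVaR of group egalitarian welfare at every level.

Asking for fairness at only one level makes the problem much harder, even with zero benchmarks.

**Proposition 5.3 (Hardness at One Risk Level).** *Fix a rational $u\in(0,1)$. For every sufficiently large even $k$, it is NP-hard to approximate $\max_a\min_G\mathrm{CVaR}_u[S_G(a)]$ within $r_u\sqrt k/100$. This holds even when every group is one agent with upper quota $k$.*

## 6 Conclusion

A designer does not have to know the recipients' attitudes to risk in order to treat them fairly. For independent bounded valuations, one allocation serves all attitudes at a cost of $\Theta(\log k)$ items. The cost is at most triply logarithmic in the rarest tail that matters, and this too is tight. Such guarantees can be combined with nearly optimal utilitarian CVaR in polynomial time. We leave open the right dependence of envy on the number of types, and whether the logarithmic loss in Section 5 is computationally necessary.

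## A Limitations

We assume independent, bounded valuations, and each pair is used at most once. This covers the binary reviewer model in the experiments of [1], but not the correlated models that their sampling method allows. We have not optimized the constants in Theorem 4.1, and we report no experiments. The instances of Theorem 4.3 use extremely small probabilities, as the upper bound shows they must.

## B Proofs

### B.1 Proof of Proposition 3.1

Let $S$ have $N$ summands. Rounding each summand down to a multiple of $\delta$ changes $S$, its quantiles, its profile and its robust values by at most $N\delta$. We may therefore assume finite supports.

Put $\mu=\mathbb ES$ and $Q(z)=\mathrm{VaR}_{\Phi(z)}[S]$, and define
$$s(z)=\frac1{\phi(z)}\int_{-\infty}^z(\mu-Q(w))\phi(w)\,dw .$$
The integral over $\mathbb R$ vanishes and $Q$ is nondecreasing, so $0\le s(z)\le N\Phi(-|z|)/\phi(z)\le2N$. Away from the finitely many jumps of $Q$,
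$$s'(z)=zs(z)+\mu-Q(z).\tag{3}$$

**Lemma B.1.** *We have $|s'|\le1$ away from the jumps of $Q$.*

*Proof.* Let $C_S(q)=\mathbb E(q-S)_+$ and $\psi(z)=\phi(z)+z\Phi(z)$. Note that $\psi'=\Phi$ and $\psi(z)-\psi(-z)=z$. For $q=Q(z)$ we have $\phi(z)s(z)=C_S(q)-(q-\mu)\Phi(z)$. So (3) gives $\phi(z)s'(z)=zC_S(q)-(q-\mu)\psi(z)$. We prove that
$$zC_S(q)-(q-\mathbb ES)\psi(z)\le\phi(z)\quad\text{whenever }\Pr[S<q]\le\Phi(z)\le\Pr[S\le q].\tag{4}$$
Replacing $(S,q,z)$ by $(N-S,N-q,-z)$ negates the left side, so (4) gives both bounds.

We induct on $N$. For $N=0$ we have $q=0$, and the left side is zero. Otherwise write $S=X+Y$, where $Y$ is the last summand. Choose $\xi\in[0,1]$ with $\Phi(z)=\Pr[S<q]+\xi\Pr[S=q]$, and put
$$\beta(t)=\Pr[X<t]+\xi\Pr[X=t].$$
This is a subgradient of the convex function $C_X$ at $t$. If $\pi$ is the law of $t=q-Y$, then $\mathbb E_\pi\beta(t)=\Phi(z)$, and the left side of (4) equals
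$$\mathbb E_\pi\big[zC_X(t)-(t-\mathbb EX)\psi(z)\big].$$

Maximize this linear function over all laws $\pi$ on the same finite set with $\mathbb E_\pi\beta=\Phi(z)$. An extreme maximizer has at most two atoms. If it has one, the induction hypothesis gives (4). Otherwise its atoms satisfy $t_0<t_1\le t_0+1$ and $\beta_0<\Phi(z)<\beta_1$, where $\beta_i=\beta(t_i)$.

For $y$ between $\Phi^{-1}(\beta_0)$ and $\Phi^{-1}(\beta_1)$, take the law on $\{t_0,t_1\}$ under which $\beta$ has mean $\Phi(y)$. Let $c(y)$ and $b(y)$ be the means of $C_X(t)$ and $t-\mathbb EX$ under this law. It suffices to show that
$$\Psi(y)=yc(y)-b(y)\psi(y)-\phi(y)\le0 .$$
Let $\kappa=(t_1-t_0)/(\beta_1-\beta_0)$, and let $\sigma\in[\beta_0,\beta_1]$ be the slope of the chord of $C_X$ over $[t_0,t_1]$. Then $b'=\kappa\phi$ and $c'=\kappa\sigma\phi$. Differentiation gives
$$\Psi'=c+\kappa\sigma y\phi-\kappa\phi\psi-b\Phi+y\phi,\qquad \Psi''+y\Psi'-\Psi=2\phi\cdot\big(1+\kappa(\sigma-\Phi)\big).$$
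The last expression is nonnegative, because $\kappa(\Phi-\sigma)\le t_1-t_0\le1$. Hence $\Psi$ has no positive interior maximum.

It remains to check the endpoints.

- At a finite endpoint, $\Psi\le0$ by the induction hypothesis.
- If $\beta_0=0$, then $C_X(t_0)=0$. Thus $c(y)=O(\Phi(y))$, and $\Psi(y)\to0$ as $y\to-\infty$.
- If $\beta_1=1$, then $C_X(t_1)=t_1-\mathbb EX$. Thus $c(y)-b(y)=O(1-\Phi(y))$, and $\Psi=y(c-b)-b\psi(-y)-\phi\to0$ as $y\to\infty$.

So $\Psi\le0$ throughout. ∎

Let $Z$ be standard normal. For an open interval $J$, put $\zeta=\mathbb E[Z\mid Z\in J]$ and $M=\mathbb E[Q(Z)\mid Z\in J]$. We show that, if $\zeta\ne0$,
$$|M-R[f_S](\zeta)|\le1.\tag{5}$$
The choice $J=(-\infty,z_u)$ gives the CVaR bound. The choice $J=(z_u-\delta,z_u)$ with $\delta\downarrow0$ gives the VaR bound, since $Q$ is left-continuous. Passing to $N-S$ and $-J$ if necessary, we assume $\zeta<0$.

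**Tilting.** For $\lambda\ge0$, reweight the law of $S$ by $e^{-\lambda S-K_S(-\lambda)}$. The result is again the law of a sum of independent $[0,1]$-valued variables. Denote its mean and its functions $Q,s$ by $\mu_\lambda,Q_\lambda,s_\lambda$. Define an increasing bijection $T_\lambda$ of $\mathbb R$ by
$$\Phi(T_\lambda(y))=\int_{-\infty}^ye^{-\lambda Q(w)-K_S(-\lambda)}\phi(w)\,dw .$$
It carries the density in this integral to $\phi$, so $Q_\lambda\circ T_\lambda=Q$. Differentiating in $\lambda$ and changing variables gives $\partial_\lambda T_\lambda=s_\lambda\circ T_\lambda$.

Let $X_\lambda$ be $T_\lambda(Z)$ conditioned on $Z\in J$, and let $\nu(\lambda)=\mathbb EX_\lambda$. Then $\nu(0)=\zeta$, $\nu'=\mathbb Es_\lambda(X_\lambda)\ge0$ and $M=\mathbb EQ_\lambda(X_\lambda)$. By (3),
$$M-\mu_\lambda-\nu\nu'=\mathbb E\big[(X_\lambda-\nu)s_\lambda(X_\lambda)-s_\lambda'(X_\lambda)\big].\tag{6}$$

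**Bounding (6) when $\nu\le0$.** The density of $X_\lambda$ is $\rho=h\phi$. Here $h$ is a constant multiple of $e^{\lambda Q_\lambda}$ on $T_\lambda(J)$ and is zero elsewhere. So $h$ is nondecreasing to the left of $\bar y=\sup T_\lambda(J)$. Put
$$\tau(y)=\int_{-\infty}^y(\nu-w)\rho(w)\,dw .$$
This function is nonnegative, tends to zero at $\pm\infty$, and vanishes for $y\ge\bar y$.

For $y<\bar y$, let $h_*=h(\min\{y,\nu\})$. Monotonicity gives $(\nu-w)(h(w)-h_*)\le0$ for all $w\le y$. Therefore
$$\tau(y)\le h_*\int_{-\infty}^y(\nu-w)\phi(w)\,dw=h_*\big(\nu\Phi(y)+\phi(y)\big)\le\rho(y).$$
Integration by parts turns the right side of (6) into $\int(\tau-\rho)s_\lambda'$. Since $0\le\tau\le\rho$, Lemma B.1 shows that its absolute value is at most $1$.

**Integrating in $\lambda$.** The function $F(\lambda)=\lambda M+K_S(-\lambda)+\zeta^2/2$ is convex, and
$$M-R[f_S](\zeta)=\inf_{\lambda>0}F(\lambda)/\lambda .$$
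Let $\lambda_*\in(0,\infty]$ be the first zero of $\nu$. The left side of (6) is the derivative of $F-\nu^2/2$, and $F-\nu^2/2$ vanishes at $0$. Hence $|F(\lambda)-\nu(\lambda)^2/2|\le\lambda$ for $\lambda\le\lambda_*$.

If $\lambda_*=\infty$, then $\zeta\le\nu<0$ throughout. So $-\lambda\le F(\lambda)\le\lambda+\zeta^2/2$ for all $\lambda$, which gives (5).

If $\lambda_*<\infty$, then $F(\lambda_*)\le\lambda_*$, so the infimum is at most $1$. Also $F(\lambda)\ge-\lambda$ on $[0,\lambda_*]$, and (6) gives $F'(\lambda_*)\ge-1$. By convexity, $F(\lambda)\ge-\lambda$ for all $\lambda\ge0$. This proves (5). ∎

### B.2 Proof of Corollary 3.2

Since $f$ is nondecreasing, restricting the definition of $R[f](z)$ to $|\theta|\le\Theta_\alpha$ changes its value by at most $z^2/(2\Theta_\alpha)$. The direction of the change depends only on the sign of $z$. So if $f+D\ge\hat f$ on the half of $[-\Theta_\alpha,\Theta_\alpha]$ with the sign of $z$, then
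$$R[f](z)+D+1\ge R[\hat f](z)\qquad\text{whenever }z^2\le2\ln(1/\alpha).\tag{7}$$

For $u\in(\alpha,1-\alpha)$, the bound $\Phi(-|z|)\le e^{-z^2/2}$ gives $z_u^2\le2\ln(1/\alpha)$. Jensen's inequality gives
$$e^{r_u^2}\le\mathbb E[e^{-r_uZ}\mid Z<z_u]\le e^{r_u^2/2}/u,$$
so $r_u^2\le2\ln(1/u)$. Part 1 now follows from (7) and Proposition 3.1 for $S$ and $Y$.

For part 2, use the test function $y\mapsto e^{\theta y}/\theta$. It is increasing, and it is concave when $\theta<0$. The case $\theta=0$ follows by continuity. ∎

### B.3 Proof of Theorem 4.1

We treat $\ell$ models at once and write $\Theta=\Theta_\alpha$. The algorithm maintains a vector $y$, initially $x$. Let $F$ be its set of fractional coordinates, and let $F_G=F\cap E_G$. Integral coordinates never change.

**Phases and tests.** Each group runs through its own phases. Suppose a phase is about to start with $d=|F_G|$. If $d<72\ell$, the group *retires*, and its profile can change by at most $72\ell$ from then on. Otherwise the phase lasts until $|F_G|\le d/2$. Put $p=\lfloor d/(72\ell)\rfloor$. For each model, choose the following *test points* in $[-\Theta,\Theta]$ at the start of the phase:

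- (a) $p+1$ points, including $\pm\Theta$, between which $\sum_{e\in F_G}y_ef_e$ increases by at most $\min\{k_G,d\}/p$;
- (b) $p-1$ points that cut the interval into pieces on which $\sum_{e\in F_G}(K_e'+f_e)$ increases by at most $2d/p$;
- (c) the $p+1$ points of the geometric progression from $p^{-2}$ to $\Theta$, and their negatives.

The points in (a) and (b) exist by (1), since agent quotas will hold throughout. If $\alpha=0$, we extend the profiles continuously to $\pm\infty$ and use only (a).

During the phase we hold $f_{G,y}$ fixed at the test points. The number of these equations is at most
$$\ell(4p+2)\le d/12<|F_G|/6 .$$

**Loads.** Call every agent *watched*. Call an item watched if it has at least three fractional pairs. If all groups are singletons, call every item watched. We hold fixed the load of each watched agent or item that meets $F$ and has an integer load. Any such agent or item has at least two fractional pairs.

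**A direction exists.** For general groups, the number of equations is less than $|F|/2+|F|/3+|F|/6=|F|$.

For singleton groups, an agent or item with $j$ fractional pairs accounts for at most $j/2$ equations. The inequality is strict for an agent that has not retired, because then $j>36$ and $1+j/6<j/2$. So there are at most $|F|$ equations. If there are exactly $|F|$, then every agent and item that meets $F$ has a load equation. These equations are dependent, since the agent equations and the item equations have the same sum.

In both cases some nonzero direction, supported on $F$, preserves all equations.

**The walk.** Move along this direction or its opposite until a coordinate, or a watched load that was fractional, becomes an integer. For the lottery, choose between the two moves so that the step has mean zero. For a linear objective, choose a move that does not decrease it. An item that ceases to be watched is never watched again, so there are at most $|E|+n+m$ steps.

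A watched load stays between the floor and ceiling of its initial value, and so within its quotas. Once an item is unwatched, its load changes by strictly less than $2$. Its final load is an integer, so it misses its quotas by at most one. The output is therefore admissible.

**The error of one phase.** Fix a group, a model and a phase. Sums below run over the $d$ pairs that were fractional at its start. The profile changes by $g=\sum_e\delta_ef_e$, where $|\delta_e|\le1$ and $g$ vanishes at the test points.

The function $\sum_ey_ef_e$ is nondecreasing both before and after the phase, and its values at the points (a) do not change. Thus
$$|g|\le\min\{k_G,d\}/p\le\min\{k_G/p,\ 144\ell\}.\tag{8}$$

For $\alpha>0$ there is a second bound. On $[-p^{-2},p^{-2}]$, equation (1) gives $|g|\le d/(4p^2)$. Now take any other cell between consecutive test points. The maximum of $|g|$ on it is attained at an endpoint, or at an interior point where $g'=0$. By (1) and (b), the function
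$$\theta g'(\theta)=\sum_e\delta_e\big(K_e'(\theta)-f_e(\theta)\big)$$
varies by at most $2d/p$ on the cell. In the interior case, therefore, $|\theta g'|\le2d/p$ on the whole cell. By (c), the cell has length at most $\ln(\Theta p^2)/p$ in the variable $\ln|\theta|$. Integrating from an endpoint and using $d/p\le144\ell$, we obtain on all of $[-\Theta,\Theta]$ that
$$|g|=O\Big(\ell\cdot\frac{1+\ln(\Theta p^2)}{p}\Big).\tag{9}$$

**The total error.** The value of $p$ at least halves from one phase to the next. By (8), phases with $p>k_G$ contribute at most $2$ in total, and the others contribute $O(\ell(1+\ln k_G))$.

For $\alpha>0$, put $T=\ln\ln(e^e/\alpha)\ge\max\{1,\ln\Theta\}$. By (9), a phase with $p>T^2$ contributes $O(\ell/\sqrt p)$, so all such phases contribute $O(\ell)$. By (8), the others contribute $O(\ell(1+\ln T))$.

Taking the smaller total and adding the retirement error proves (2). The bounds on VaR and CVaR follow from (7) and Proposition 3.1.

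**Running time.** Let $\alpha_0$ be one third of the product of the smallest atom probabilities of all variables in the input. Then $\Theta_{\alpha_0}$ is polynomial in the input length. If the smallest atom of $\tilde v_e$ has probability $\pi_e$, then
$$\min\tilde v_e\le f_e(\theta)\le\min\tilde v_e+\ln(1/\pi_e)/|\theta|\qquad(\theta<0),$$
and symmetrically for $\theta>0$. So all profiles together vary by at most $1$ on either side of $[-\Theta_{\alpha_0},\Theta_{\alpha_0}]$. We may thus replace $\alpha$ by $\max\{\alpha,\alpha_0\}$, at the cost of one item.

Test points can be found by bisection, with the bounds in (a)–(c) relaxed by a constant factor. Rounding the coefficients $f_e(\theta)$ to precision $|E|^{-2}$ leaves $|g|=O(1/|E|)$ at the test points. This adds $O(1/|E|)$ to (8) and (9), and $O(1)$ in total. Each direction can be taken integral with polynomial bit length. Each step then multiplies the common denominator of $y$ by an integer of polynomial bit length, so all numbers stay of polynomial size. ∎

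### B.4 Proof of Theorem 4.2

Apply Theorem 4.1 to $x\equiv1/n$. Use singleton groups, item quotas equal to one, and agent quotas $\lfloor m/n\rfloor$ and $k$. Let $D_0$ be the resulting bound in (2).

For part 1, use each agent's own distributions. The sum $\sum_jS^{(j)}$ has profile $nf_{S^{(1)}}\ge f_T-nD_0$ on $[-\Theta_\alpha,\Theta_\alpha]$. Corollary 3.2 gives the claim with $D=D_0+3$.

For part 2, use one model per type. In that model, every pair has the distribution that the type assigns to its item. In each model, every bundle's profile is within $D_0$ of $1/n$ times the profile of all items. Corollary 3.2 gives the claim with $D=2D_0+3$. ∎

### B.5 Proof of Theorem 4.3

We use the following theorem of [14]. *For $M=3^h$ there are three orderings of $\{1,\dots,M\}$ such that, for every coloring $\chi:\{1,\dots,M\}\to\{\pm1\}$, some prefix of one ordering has color sum at least $h/3$ in absolute value.*

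Put $b=3M$ and $\alpha_h=\exp(-2b^{6M+1})$. Choose the largest $h\ge1$ with $3^h\le m$ and $\alpha\le\alpha_h$. If there is none, then $L(m,\alpha)=O(1)$ and there is nothing to prove. Otherwise maximality gives $L(m,\alpha)=O(h)$, since $\ln\ln\ln(1/\alpha_{h+1})=O(h)$.

**The instance.** Concatenate the three orderings into a list $j(1),\dots,j(3M)$. Let $B_1,\dots,B_{3M}$ be independent $\{0,1\}$-valued variables with
$$\Pr[B_t=0]=2^{-b^{2t}}.$$
Item $j\le M$ has value $\frac13\sum_{t:\,j(t)=j}B_t$. The remaining items have value zero.

For $i=0,\dots,3M$, put $\lambda_i=b^{2i+1}$. If $t\le i$, then
$$0\le f_{B_t/3}(-\lambda_i)\le b^{2t}\ln2/\lambda_i\le1/b .$$
If $t>i$, then $\Pr[B_t=0]\le e^{-\lambda_i/3}$. So $\mathbb Ee^{-\lambda_iB_t/3}\le2e^{-\lambda_i/3}$, and
$$\tfrac13-\tfrac1b\le f_{B_t/3}(-\lambda_i)\le\tfrac13 .$$

**Every partition has unequal profiles.** Let $S$ and $S'$ be the values of the two bundles, and let $\chi$ be the corresponding coloring. Summing the estimates above gives
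$$\Big|f_S(-\lambda_i)-f_{S'}(-\lambda_i)-\tfrac13\sum_{t>i}\chi(j(t))\Big|\le1 .$$
A prefix sum of one ordering is the difference of two suffix sums of the list. Hence some suffix sum has absolute value at least $h/6$. After exchanging the bundles if necessary, some $i$ satisfies
$$f_{S'}(-\lambda_i)-f_S(-\lambda_i)\ge h/18-1.\tag{10}$$
Since $\lambda_i\le\Theta_\alpha$, this proves the lower bound for (2).

**From profiles to CVaR.** Every joint outcome of two independent copies of $(B_t)$ has probability at least $\alpha'=2^{-2b^{6M+1}}>\alpha$. So the CVaR of each sum compared in Theorem 4.2 is constant on $(0,\alpha']$. A CVaR comparison at all levels above $\alpha$ is therefore a comparison at all levels, and part 2 of Corollary 3.2 applies.

Envy-freeness gives $f_S+D\ge f_{S'}$ on the negative axis. Proportionality gives $2f_S+2D\ge f_S+f_{S'}$ there. By (10), both require $D\ge h/36-\frac12$. ∎

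### B.6 Proof of Theorems 5.1 and 5.2

Define $\alpha_0$ as in B.3, including the summands of the benchmarks. Let $N$ be the total number of random variables in the input. Take a grid of spacing at most $1/N$, including endpoints, in $[-\Theta_{\alpha_0},\Theta_{\alpha_0}]$ for FSD, or in $[-\Theta_{\alpha_0},0]$ for SSD. Consider fractional allocations $x$ and reals $t$ with
$$f_{G,x}(\theta)\ge f_{Y_G}(\theta)+t|G|-1\qquad\text{for every group }G\text{ and grid point }\theta.\tag{11}$$
These are polynomially many linear constraints. The slack of $1$ absorbs the rational approximation of their coefficients.

By part 2 of Corollary 3.2, any allocation with $S_G\succeq Y_G+t|G|$ for all $G$ satisfies (11). Conversely, let $(x,t)$ satisfy (11). By (1) and the tail estimate in B.3, the inequality extends with loss $O(1)$ to all $\theta$ for FSD, and to all $\theta\le0$ for SSD. Round $x$ by Theorem 4.1 with $\alpha=0$. Corollary 3.2 then gives
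$$S_G(a)+O(1+\ln k_G)\succeq Y_G+t|G|\qquad\text{for all }G.$$
Maximizing $t$ subject to (11) proves Theorem 5.2.

For Theorem 5.1, fix $t=0$ and write $r=r_u$. For $w>0$ put
$$W(x,w)=\sum_ex_ef_e(-1/w)-r^2w/2 .$$
For integral $a$, Proposition 3.1 says that $\sup_wW(a,w)$ is within $1$ of $\mathrm{CVaR}_u[\mathrm{USW}(a)]$. By (1),
$$-\frac{r^2}2\le\partial_wW(x,w)\le\frac{|E|}{8w^2}-\frac{r^2}2 .$$
So the supremum may be restricted to $w\le\sqrt{|E|}/(2r)$. Rounding $w$ up to a multiple of $\varepsilon/r^2$ loses at most $\varepsilon/2$. This leaves $O(1+r\sqrt{|E|}/\varepsilon)$ candidates for $w$.

For each candidate, maximize the linear function $W(\cdot,w)$ subject to (11). Keep the best pair $(x,w)$, and round $x$ without decreasing $W(\cdot,w)$. Let $a^*$ attain $\mathrm{OPT}$. Allowing $\varepsilon/2$ for numerical precision, the output $a$ satisfies
$$\mathrm{CVaR}_u[\mathrm{USW}(a)]\ge W(a,w)-1\ge\sup_{w'}W(a^*,w')-1-\varepsilon\ge\mathrm{OPT}-2-\varepsilon .$$

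Without benchmarks, the constraint matrix is a bipartite incidence matrix. Each linear program then has an integral optimum, and no rounding is needed. ∎

### B.7 Proof of Proposition 5.3

Satisfiability is NP-hard when each clause has at most three literals and each literal occurs in at most two clauses [22].

Write $r=r_u$, and let $\gamma(j)$ be the $\mathrm{CVaR}_u$ of a sum of $j$ fair coins. The central limit theorem and uniform integrability give
$$\gamma(j)=j/2-r\sqrt j/2+o(\sqrt j).$$
Put $t=\gamma(k)$, which is rational.

Create a pool of $k$ items for each literal, one agent for each variable, and one agent for each clause. A variable agent values the items of her positive literal as independent fair coins. She values the items of her negative literal at $t/k$ each. A clause agent values each item in the pools of her literals at $1$. No other pair is eligible. Upper quotas are $k$ for agents and $1$ for items, and lower quotas are zero.

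Suppose the formula is satisfiable. Give each variable agent the pool of her false literal. Give each clause agent half of the pool of one of her true literals. Every agent then has CVaR at least $t$.

Conversely, suppose every agent has CVaR at least $t-r\sqrt k/100$. A variable agent who holds $\rho k$ coins, with $\frac1{20}\le\rho\le\frac{19}{20}$, has CVaR at most
$$\gamma(\rho k)+(1-\rho)t=t-\tfrac r2(\sqrt\rho-\rho)\sqrt k+o(\sqrt k).$$
Since $\sqrt\rho-\rho>0.024$ on this range, such a bundle is excluded for large $k$.

Each of her items has mean at most $\frac12$, and CVaR is at most the mean. So she holds at least $k-O(\sqrt k)$ items, and therefore at least $9k/10$ items from one of her two pools. Set that literal to false.

A clause whose literals are all false leaves its agent at most $3k/10$ items. For large $k$ this is less than $t-r\sqrt k/100$. Hence every clause is satisfied. ∎
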